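# Minimizing the number of late jobs with normally distributed processing times and non-agreeable success probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the single-machine problem of minimizing the number of late jobs, where a job counts as on time if it meets its due date with at least a job-specific minimum success probability. For independent, normally distributed processing times with integral means and variances, and success probabilities of at least 1/2, Van den Akker and Hoogeveen gave a pseudo-polynomial algorithm under the assumption that due dates and success probabilities are agreeable. They left the non-agreeable case open.

We remove the agreeability assumption. Our algorithm runs in $O(n^3\sum p_j)$ time, where $p_j$ is the mean of job $j$, and it matches their $O(n^2\sum p_j)$ bound on agreeable instances. Pseudo-polynomial solvability extends to weighted jobs, to all success probabilities that are no smaller than each job's probability of a negative processing time, and to nonnegative processing times described by a fixed number of additive integral parameters. Without any lower bound on the success probabilities, the normal case is strongly NP-hard.

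For normal processing times and success probabilities of at least 1/2, we also give polynomial time approximation schemes for minimizing the number of late jobs and for maximizing the weight of the on time jobs. They relax neither due dates nor probabilities. Their running time is $n^{O(1/\varepsilon)}$, and under the Exponential Time Hypothesis the exponent cannot be reduced to $o(1/\varepsilon)$.

**Keywords.** Scheduling, single machine, number of late jobs, stochastic processing times, minimum success probability, dynamic programming, approximation scheme, NP-hardness.

## 1 Introduction

Some customers want their order soon, and others mainly want to be sure of the date. A firm that cannot serve them all must decide whom to accept. It must also decide who goes first, and this is no longer obvious: a cautious customer with a distant due date may be more urgent than a tolerant customer with a near one.

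The formal model is as follows. A single machine is available from time zero and handles one job at a time. There is a set $N=\{1,\dots,n\}$ of jobs. Job $j$ has a random processing time $\pi_j$, a due date $d_j$, a positive integral weight $w_j$, and a *minimum success probability* $y_j\in(0,1)$. For $Q\subseteq N$ we write $\pi(Q)=\sum_{j\in Q}\pi_j$, and likewise for other job data. At time zero we choose a sequence of distinct jobs, which is executed without idle time. Let $Q_j$ consist of $j$ and its predecessors. The sequence is *feasible* if each of its jobs is *stochastically on time*, that is,
$$\Pr[\pi(Q_j)\le d_j]\ge y_j .$$
Jobs outside the sequence are *late*. We want to minimize their number or their total weight.

With deterministic processing times, the on time jobs can be taken in earliest due date (EDD) order. This underlies the $O(n\log n)$ algorithm of Moore (1968) and the weighted algorithm of Lawler and Moore (1969). Balut (1973) introduced the chance-constrained problem with a common success probability, and Kise and Ibaraki (1983) showed that it is NP-hard.

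Van den Akker and Hoogeveen (2004, 2008) allowed job-specific probabilities and solved several one-parameter families in polynomial time. For normal processing times with means $p_j$ they proved weak NP-hardness. They also gave an $O(n^2\sum p_j)$ algorithm, which requires that all $y_j\ge 1/2$ and that the instance is *agreeable*: no pair of jobs has both $d_i<d_j$ and $y_i<y_j$. For other instances they showed that the EDD-order fails, and they posed the problem of finding a suitable order as an open question. Trietsch and Baker (2008) solved the unweighted problem in polynomial time for stochastically ordered processing times, a class that does not include general normal distributions.

We are not aware of an earlier pseudo-polynomial algorithm for the non-agreeable normal case, or of an approximation scheme for the normal case with general due dates. For a common due date and success probability, the problem is a chance-constrained knapsack problem, for which Goyal and Ravi (2010) gave an approximation scheme. Goldberg and Shabtay (2026) study a robust counterpart with budgeted uncertainty, in which the EDD-order remains valid.

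Our main result, Theorem 3.4, solves the normal case without agreeability. Instead of fixing one order in advance, we build a network with $O(n^2)$ arcs whose paths include a suitable order for every feasible set of jobs. The dynamic program then chooses the path and the jobs together.

The paper is organized as follows. In Section 2 we identify the orders that suit a given feasible set. In Section 3 we construct the network and derive the exact algorithms. In Section 4 we show that the lower bound on the success probabilities cannot be dropped, and we strengthen the known NP-hardness to a lower bound for approximation schemes. In Section 5 we give schemes that meet this bound when all $y_j\ge1/2$. Section 6 lists some remaining questions.

## 2 The order of the on time jobs reviewed

In this section the distributions are arbitrary. For a nonempty set $Q\subseteq N$, define
$$X(Q)=\{j\in N:\ \Pr[\pi(Q)\le d_j]<y_j\}.$$
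We say that these jobs have *expired* once $Q$ has been processed. The set $X(Q)$ may contain jobs both inside and outside $Q$. A sequence is feasible if and only if $j\notin X(Q_j)$ for each of its jobs.

An instance is *monotone* if $Q\subseteq Q'$ implies $X(Q)\subseteq X(Q')$. All instances with nonnegative processing times are monotone.

In the deterministic case, the EDD-order is the order in which the jobs expire. In the stochastic case the order of expiry depends on which jobs are accepted, but it still plays the same role.

**Lemma 2.1** *Let $(e_1,\dots,e_m)$ be a feasible sequence for a monotone instance, and put $S_i=\{e_1,\dots,e_i\}$. Let $\rho$ be an order of all $n$ jobs that has every set $X(S_i)$ as a prefix. Then the jobs of $S_m$, taken in the order $\rho$, form a feasible sequence.*

**Proof.** Take $j\in S_m$, and let $Q$ consist of $j$ and the jobs of $S_m$ that precede it in $\rho$. Let $i$ be the largest index with $e_i\in Q$. Then $Q\subseteq S_i$, so $X(Q)\subseteq X(S_i)$.

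The original sequence is feasible, so $e_i\notin X(S_i)$. Since $X(S_i)$ is a prefix of $\rho$ and $j$ does not precede $e_i$ in $\rho$, we get $j\notin X(S_i)$. Hence $j\notin X(Q)$. ∎

We do not know the sets $X(S_i)$ in advance. It is enough, however, to have a short list of candidates for them.

**Definition 2.2** An *order network* is a directed graph whose nodes are labeled with subsets of $N$. It has a source labeled $\emptyset$ and a sink labeled $N$. Each arc leads from a label $A$ to a label $A\cup\{j\}$ with $j\notin A$. A path from source to sink thus spells out an order of all jobs. The network is *sufficient* if the jobs of every feasible sequence are also feasible in the order of some such path.

**Lemma 2.3** *Consider a monotone instance and a family $\mathcal F$ that contains $\emptyset$, $N$, and all sets $X(Q)$. Suppose that an order network has a designated node for each member of $\mathcal F$, including the source and the sink, and a path from $A$ to $B$ whenever $A,B\in\mathcal F$ and $A\subset B$. Then the network is sufficient.*

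**Proof.** For a feasible sequence we have $\emptyset\subseteq X(S_1)\subseteq\dots\subseteq X(S_m)\subseteq N$. Concatenate paths between consecutive members of this chain and apply Lemma 2.1. ∎

Dynamic programming over the network of all $2^n$ subsets is classical (Held and Karp, 1962). We show next that a very small part of that network is sufficient.

## 3 Non-agreeable success probabilities

Except in Subsection 3.3, the processing times from now on are independent and normally distributed. Job $j$ has a positive integral mean $p_j$ and a nonnegative integral variance $v_j=\sigma_j^2$. We put $P=p(N)$, $V=v(N)$, and $W=w(N)$.

The due dates are rational, and each $y_j$ is given through its rational quantile $q_j=\Phi^{-1}(y_j)$, where $\Phi$ is the standard normal distribution function. Job $j$ is on time if and only if
$$p(Q_j)+q_j\sqrt{v(Q_j)}\le d_j. \tag{1}$$
This can be tested exactly by comparing signs and squares. Our running times count arithmetic operations.

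We assume that
$$y_j\ge \Pr[\pi_i<0]\qquad\text{for all } i,j\in N, \tag{2}$$
or equivalently that $p_i+q_j\sigma_i\ge0$ for all $i,j$. This holds in particular if all $y_j\ge1/2$. Adding a job $i$ to a set of variance $u$ changes the left-hand side of (1) by
$$p_i+q_j\left(\sqrt{u+v_i}-\sqrt u\right)\ \ge\ p_i+\min\{q_j,0\}\,\sigma_i\ \ge\ 0 .$$
Hence (2) makes the instance monotone.

Let $\chi$ be the number of pairs $(i,j)$ with $d_i<d_j$ and $y_i<y_j$. Then $\chi\le n(n-1)/2$, and the agreeable instances are those with $\chi=0$.

### 3.1 A small network

Associate with job $j$ the line $\ell_j(s)=d_j-q_js$. By (1),
$$X(Q)=\left\{j:\ \ell_j\left(\sqrt{v(Q)}\right)<p(Q)\right\}. \tag{3}$$
So $X(Q)$ is the set of lines that pass below a certain point. We list these sets by the standard sweep of a line arrangement (see Edelsbrunner, 1987). The details are included because we must allow parallel, coinciding, and concurrent lines.

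Let $\tau_0$ order the jobs by nondecreasing $d_j$, with ties settled by nonincreasing $q_j$. Put $s_0=0$. In an order $\tau_h$, call $(i,j)$ a *candidate* if $i$ immediately precedes $j$ and $q_i<q_j$. Its crossing point is $s_{ij}=(d_j-d_i)/(q_j-q_i)$. If there is no candidate, we stop. Otherwise, we swap a candidate with smallest crossing point, call this point $s_{h+1}$, and call the new order $\tau_{h+1}$.

**Lemma 3.1** *No pair is swapped twice, and there are exactly $\chi$ swaps. For each $s\ge0$, one of the orders $\tau_0,\dots,\tau_\chi$ sorts the jobs by nondecreasing $\ell_j(s)$.*

**Proof.** Every swap puts the job with the larger quantile in front, so no swap is undone. At the end the quantiles are nonincreasing. The swapped pairs are therefore those in which $i$ precedes $j$ in $\tau_0$ and $q_i<q_j$. By the definition of $\tau_0$, there are exactly $\chi$ of them.

Suppose that $\tau_h$ sorts the values $\ell_j(s_h)$, as is the case for $h=0$. If $i$ immediately precedes $j$, then
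$$\ell_j(s)-\ell_i(s)=(d_j-d_i)-(q_j-q_i)s$$
is nonnegative at $s=s_h$. If $(i,j)$ is not a candidate, this difference is nondecreasing in $s$. If it is a candidate, the difference is nonnegative precisely for $s\le s_{ij}$.

Hence $s_{h+1}\ge s_h$, and $\tau_h$ sorts the lines throughout $[s_h,s_{h+1}]$. The swapped jobs are tied at $s_{h+1}$, so $\tau_{h+1}$ sorts the lines at $s_{h+1}$. The last order has no candidates and sorts the lines for all $s\ge s_\chi$. ∎

Let $G$ be the order network that has one node for each set that is a prefix of some $\tau_h$. Its arcs join consecutive prefixes of the same order.

The order $\tau_0$ contributes $n+1$ nodes and $n$ arcs. Swapping $i$ and $j$ directly after a prefix $A$ creates the prefix $A\cup\{j\}$. This set is new, since $i$ precedes $j$ in all earlier orders, and it brings two new arcs. Thus $G$ has $n+1+\chi$ nodes and $n+2\chi$ arcs. It can be built in $O(n(n+\chi))$ time. Its paths may combine pieces of different orders $\tau_h$, and the next proof uses this.

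**Lemma 3.2** *Under condition (2), the network $G$ is sufficient.*

**Proof.** By (3) and Lemma 3.1, each $X(Q)$ is a node of $G$. By Lemma 2.3, it remains to find a path between any two nodes $A\subsetneq B$. By induction on $|B\setminus A|$, it suffices to find an arc from $A$ to $A\cup\{j\}$ with $j\in B$.

Choose $h$ and $g$ such that $A$ is a prefix of $\tau_h$, $B$ is a prefix of $\tau_g$, and $|h-g|$ is minimal. Let $j$ be the job that follows $A$ in $\tau_h$. Then $G$ has an arc from $A$ to $A\cup\{j\}$. If $h=g$, then clearly $j\in B$.

Otherwise, let $h'=h\pm1$ be one step closer to $g$. By minimality, $A$ is not a prefix of $\tau_{h'}$. So $\tau_h$ and $\tau_{h'}$ differ by the swap of $j$ with the last job $i$ of $A$. This pair is swapped only once, so $j$ precedes $i$ in $\tau_g$. As $i\in A\subseteq B$ and $B$ is a prefix of $\tau_g$, we obtain $j\in B$. ∎

### 3.2 The dynamic programming algorithm

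A *partial solution at node $A$* is a feasible sequence obtained by following a path from $\emptyset$ to $A$ and accepting or rejecting the job of each arc. Its mean, variance, and weight are the totals over the accepted jobs.

**Dominance Rule 3.3** *Consider two partial solutions at the same node with equal weight. If their variances are equal, then one with smallest mean suffices. If their means are equal and all $y_j\ge1/2$, then one with smallest variance suffices.*

**Proof.** Both solutions use only jobs of $A$, and every continuation uses only jobs outside $A$. A continuation can therefore be appended to either one. The left-hand side of (1) is increasing in the mean, and it is nondecreasing in the variance if $q_j\ge0$. ∎

Suppose first that all $y_j\ge1/2$. We use the state variables of Van den Akker and Hoogeveen, with a node of $G$ in place of a job index. Let $f_A(k,t)$ be the smallest variance of a partial solution at $A$ with weight $k$ and mean $t$.

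Initially $f_\emptyset(0,0)=0$, and all other values are infinite. We treat the nodes in order of cardinality. For each arc from $A$ to $B=A\cup\{j\}$ and each finite value $u=f_A(k,t)$, we make two updates:

- *Reject $j$.* Replace $f_B(k,t)$ by $u$ if this is smaller.
- *Accept $j$.* Provided that $t+p_j+q_j\sqrt{u+v_j}\le d_j$, replace $f_B(k+w_j,t+p_j)$ by $u+v_j$ if this is smaller.

By Dominance Rule 3.3 and induction, the computed values are correct. By Lemma 3.2, the largest $k$ for which some $f_N(k,t)$ is finite is the maximum weight of a feasible sequence. Backtracking gives this sequence, together with a path that spells out an optimal order for adding the jobs. Each arc takes $O(WP)$ time.

If we only know that (2) holds, we index the states by weight and variance and store the smallest mean. The first part of Dominance Rule 3.3 justifies this for quantiles of either sign, and each arc takes $O(W(V+1))$ time. We have proved our main result.

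**Theorem 3.4** *Let the processing times be independent and normally distributed with integral means and variances. If all $y_j\ge1/2$, then the weighted number of late jobs can be minimized in $O((n+\chi)WP)$ time. For unit weights this is $O(n(n+\chi)P)$, which is $O(n^3P)$. Under the weaker condition (2), the weighted problem can be solved in $O((n+\chi)W(V+1))$ time.*

For $\chi=0$, the network is a single path in EDD-order. We then recover the bounds $O(n^2P)$ and $O(nWP)$ of Van den Akker and Hoogeveen.

### 3.3 Other distributions

The lines were needed only to keep the network small. Suppose now that each job has a vector $a_j\in\mathbb Z^m$ such that the distribution of $\pi(Q)$ is determined by $a(Q)$. Let $K$ be the number of distinct vectors $a(Q)$. For fixed $m$, this number is pseudo-polynomially bounded.

**Theorem 3.5** *For a monotone instance of this kind, the weighted number of late jobs can be minimized with $O(nK^3)$ vector operations and table look-ups, and $O(nK)$ tests of the form $\Pr[\pi(Q)\le d_j]\ge y_j$.*

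**Proof.** Enumerate the vectors $a(Q)$ by adding one job at a time. Since $X(Q)$ depends only on $a(Q)$, we find all sets $X(Q)$ with $O(nK)$ tests. Together with $\emptyset$ and $N$, they form a family of at most $K+2$ sets.

For each nested pair $A\subset B$ in this family, insert a path that adds the jobs of $B\setminus A$ in any order, using new intermediate nodes. The network has $O(nK^2)$ arcs, and it is sufficient by Lemma 2.3.

For each node and each of the $K$ vectors, store the largest weight of a partial solution with that vector. Whether the next job may be accepted depends only on the vector, so each arc takes $O(K)$ operations. ∎

The theorem allows arbitrary weights and success probabilities. For nonnegative processing times and integral parameters, it covers the following classes, among others:

- a deterministic part $p_j$ plus an independent, identically distributed disturbance, with $a_j=(p_j,1)$;
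- a deterministic part plus an independent gamma distributed part with a common scale parameter;
- dependent processing times given by a fixed number of scenarios, where $a_j$ lists the processing times of job $j$ in these scenarios.

## 4 NP-hardness

### 4.1 Success probabilities below one half

A normal variable can be negative, and if (2) fails, then an expired job may become acceptable again. We use this to imitate the classical reduction for sequencing with release dates and deadlines. It starts from the following strongly NP-complete problem (Garey and Johnson, 1979).

**3-Partition.** Given positive integers $a_1,\dots,a_{3m}$ with sum $mB$ and $B/4<a_i<B/2$, can they be divided into $m$ groups of sum $B$ each?

Fix a rational $\delta\in(0,1/2)$, and put $\gamma=\lceil 2mB/\delta\rceil$ and $H=m^2B^2+1$. The jobs are given in Table 1. All quantiles lie in $[-\delta,0]$, so all success probabilities lie in $[1/2-\delta,1/2]$.

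| job | $p_j$ | $v_j$ | $d_j$ | $q_j$ |
|---|---|---|---|---|
| start job | $H$ | $0$ | $H$ | $0$ |
| item $i=1,\dots,3m$ | $a_i$ | $\gamma^2p_j$ | $H+m^2B^2$ | $0$ |
| separator $r=1,\dots,m$ | $(2r-1)B^2-B$ | $\gamma^2p_j$ | $H-r^2B^2$ | $-2rB/\gamma$ |

*Table 1: The instance obtained from 3-Partition*

We ask whether all jobs can be on time. The start job is on time if and only if it comes first. Every later completion time then has mean $H+x$ and variance $\gamma^2x$ for some $x\le m^2B^2$. The items are therefore on time in any position.

By (1), separator $r$ is on time if and only if $x-2rB\sqrt x+r^2B^2\le0$, that is, if and only if $x=r^2B^2$. So all jobs are on time precisely when the separators appear in index order and, for each $r$, the items between separator $r$ and the preceding separator or start job have total mean
$$r^2B^2-(r-1)^2B^2-\big((2r-1)B^2-B\big)=B .$$
Such a sequence exists if and only if the answer to 3-Partition is yes. All numbers are polynomial in $m$ and $B$, which gives the following theorem.

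**Theorem 4.1** *For every fixed $\delta>0$, deciding whether all jobs can be stochastically on time is strongly NP-hard for normal processing times and success probabilities in $[1/2-\delta,1/2]$, when condition (2) is not imposed.*

### 4.2 Equal success probabilities

We next determine how fast an approximation scheme can be. We reduce from the following problem.

**$k$-Sum.** Given positive integers $a_1,\dots,a_h$, an integer $k$ with $1\le k<h$, and a target $T$, do some $k$ of these numbers add up to $T$?

This problem is W[1]-hard with parameter $k$ (Downey and Fellows, 1995). Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(k)L^{o(k)}$ for any computable $f$, where $L$ is the input length (Pătraşcu and Williams, 2010).

As in earlier reductions, two constraints will force a sum to be both at least and at most its target. This idea appears in the NP-hardness proof of Van den Akker and Hoogeveen. It was used with $k$-Sum by Kulik and Shachnai (2010) for two-dimensional knapsack, and by Goldberg and Shabtay (2026) for robust scheduling.

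Let $(m,T')$ be either $(k,T)$ or $(h-k,\sum a_i-T)$, and put $b_i=ma_i-T'$. In both cases the answer to $k$-Sum is yes if and only if some set $S$ of $m$ indices has $b(S)=0$. Put $U=1+\sum|b_i|$ and $R=3mU$, and choose an integer $M\ge R+U$. The jobs are given in Table 2. They all have unit weight and $q_j=1$.

| job | $p_j$ | $v_j$ | $d_j$ |
|---|---|---|---|
| item $i=1,\dots,h$ | $M+b_i$ | $3R(U-b_i)$ | $mM+R$ |
| final job | $M$ | $3R^2$ | $(m+1)M+2R$ |

*Table 2: The instance obtained from $k$-Sum*

An item in position $m+1$ or later has expected completion time greater than $(m+1)M-U\ge mM+R$, so it is not on time. Hence a feasible sequence has at most $m+1$ jobs. If it has $m+1$ jobs, then it consists of a set $S$ of $m$ items followed by the final job.

Put $x=b(S)$, so that $|x|<U<R$. The set $S$ has mean $mM+x$ and variance $R^2-3Rx$. By monotonicity, all its items are on time if and only if the last one is, and
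$$\sqrt{R^2-3Rx}\le R-x\iff x(x+R)\ge0\iff x\ge0 .$$
The final job is on time if and only if
$$\sqrt{4R^2-3Rx}\le 2R-x\iff x(x-R)\ge0\iff x\le0 .$$
Thus $m+1$ jobs can be on time if and only if the answer to $k$-Sum is yes. For $m=k$ this means $k+1$ on time jobs, and for $m=h-k$ it means $k$ late jobs. In both cases, an approximation with relative error $\varepsilon=1/(k+2)$ decides the question. This proves the following theorem.

**Theorem 4.2** *Consider normal processing times, unit weights, equal success probabilities $\Phi(1)$, and two distinct due dates. Deciding whether at most $k$ jobs need be late is W[1]-hard with parameter $k$, and so is deciding whether at least $k$ jobs can be on time. For neither objective is there an approximation scheme with running time $f(1/\varepsilon)L^{O(1)}$ unless FPT = W[1], or with running time $f(1/\varepsilon)L^{o(1/\varepsilon)}$ unless ETH fails. Here $f$ is any computable function and $L$ is the input length.*

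The variances do not depend on $M$, so a large $M$ makes negative processing times as unlikely as desired.

## 5 Approximating the number of late jobs

In this section all $y_j\ge1/2$ and $n\ge2$. We run the algorithm of Subsection 3.2 with exact variances and with means that are rounded up. To pay for the rounding, we give up a few jobs of an optimal solution.

Treating the largest items exactly is familiar from knapsack schemes (Frieze and Clarke, 1984), and discarding the cheapest of several classes is the shifting idea of Hochbaum and Maass (1985). Two further difficulties arise here. The rounding must be paid for at every position of the sequence, and the loss must be small compared with the number of *late* jobs.

### 5.1 Rounding the means

Renumber the jobs such that $p_1\le\dots\le p_n$, and put $p_0=0$. Fix an integer $\kappa\ge1$ and a partition of $N$ into classes $N_1,\dots,N_c$. For our two polynomial schemes we will take $c=1$.

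Call $I\subseteq N$ *simple* if, for each class $N_g$, the set $I\cap N_g$ is the intersection of $N_g$ with a union of at most $\kappa$ intervals of indices. There are at most $n^{2\kappa c}$ simple sets. For each node $A$ of $G$, define the grid
$$T_A=\left\{p(A\cap I)+\frac{h\,p_b}{n}\ :\ I\text{ simple},\ b\in\{1,\dots,n\},\ h\in\{0,\dots,n^2\}\right\}.$$

The *rounded algorithm* stores $f_A(k,t)$ only for $t\in T_A$. On an arc into $B$, it rounds the new mean up to the nearest point of $T_B$. This new mean is $t$ after a rejection and $t+p_j$ after an acceptance. If no such grid point exists, the update is dropped. The acceptance test uses the rounded mean.

A rounded mean is never below the true mean, so every sequence produced is feasible. The evolution of the rounded mean does not depend on the variance, so it is still correct to keep only the smallest variance per state. For nonnegative integral weights, the algorithm takes $(W+1)\,n^{O(\kappa c)}$ time.

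For the analysis, let $E$ be the job set of any feasible sequence. By Lemma 3.2, there is a path $\emptyset=A_0,A_1,\dots,A_n=N$ in whose order $E$ is feasible. For $D\subseteq E$, let $b_r$ be the largest index in $D\cap A_r$, or $0$ if this set is empty. We call $D$ a *relief set* if for each $r$ there is a simple set $I_r$ with
$$\{j\in E\cap A_r:\ j>b_r\}=A_r\cap I_r . \tag{4}$$

**Lemma 5.1** *If $D$ is a relief set, then the rounded algorithm finds a feasible sequence of weight at least $w(E\setminus D)$.*

**Proof.** Follow the path and accept exactly the jobs of $F=E\setminus D$, ignoring the acceptance tests for the moment. Let $t_r$ be the rounded mean at $A_r$. We show by induction that $t_r$ exists and satisfies
$$t_r\le p(F\cap A_r)+r\,p_{b_r}/n . \tag{5}$$
This holds for $t_0=0$. Since $b_{r-1}\le b_r$, the value to be rounded in step $r$ is at most
$$x=p(F\cap A_r)+(r-1)p_{b_r}/n .$$
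By (4), the set $F\cap A_r$ consists of $A_r\cap I_r$ and at most $n-1$ jobs with index below $b_r$. Hence $x=p(A_r\cap I_r)+\xi$ with $0\le\xi\le n\,p_{b_r}$.

If $b_r=0$, then $x\in T_{A_r}$. Otherwise, rounding $\xi$ up to a multiple of $p_{b_r}/n$ gives a point of $T_{A_r}$ in $[x,\,x+p_{b_r}/n]$. This proves (5).

If $b_r>0$, then job $b_r$ belongs to $E\cap A_r$ but not to $F$. So in all cases (5) gives
$$t_r\le p(F\cap A_r)+p_{b_r}\le p(E\cap A_r).$$
We also have $v(F\cap A_r)\le v(E\cap A_r)$. Since $E$ is feasible along the path and all $q_j\ge0$, each job of $F$ passes its acceptance test. At every step the algorithm therefore has a state with the same weight and rounded mean, and with no larger variance. ∎

**Lemma 5.2**

*(a) There is a relief set $D$ with $|D\cap N_g|\le|N_g\setminus E|/\kappa$ for each class $N_g$.*

*(b) There is a relief set $D$ with $w(D)\le w(E)/(\kappa+1)$.*

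**Proof.** (a) We treat each class $N_g$ separately and maintain a threshold $\beta$, initially $0$. For $r=1,\dots,n$, list the jobs of $A_r\cap N_g$ with index above $\beta$ in increasing order. A *run* is a maximal stretch of consecutive entries of this list that belong to $E$. If there are more than $\kappa$ runs, we add the largest index in $E\cap A_r\cap N_g$ to $D$ and raise $\beta$ to this index.

Whenever this happens, at least $\kappa$ jobs of $N_g\setminus E$ separate the runs. Their indices lie between the old and the new threshold, so none of them is counted again. This proves the bound on $|D\cap N_g|$.

After step $r$, at most $\kappa$ runs remain above $\beta$. The intervals spanned by these runs meet $A_r\cap N_g$ exactly in the jobs of $E$ above $\beta$. The threshold is $0$ or belongs to $D\cap A_r$, so $\beta\le b_r$ for the final set $D$. Restricting the intervals to indices above $b_r$, and combining the classes, gives (4).

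(b) Let $Y_r$ consist of the $\kappa+1$ largest indices in $E\cap A_r$, or all of them if there are fewer. We color the jobs of $E$ with $\kappa+1$ colors as they appear along the path, using a standard online rule. A job that enters $Y_r$ gets the color of the job that it displaces. If it displaces none, it gets a color not present in $Y_{r-1}$. A job that does not enter gets any color. The jobs of each $Y_r$ then have distinct colors.

Let $D$ be a color class of smallest weight. If $|Y_r|=\kappa+1$, then $D$ meets $Y_r$, so at most $\kappa$ jobs of $E\cap A_r$ have an index above $b_r$. This is also true if $|Y_r|\le\kappa$. Every set of at most $\kappa$ jobs is simple, so (4) holds. ∎

### 5.2 The approximation schemes

It remains to choose the parameters and to scale the weights in the usual way (Sahni, 1976).

**Theorem 5.3** *Let the processing times be independent and normally distributed, let all $y_j\ge1/2$, and let $0<\varepsilon\le1$. The instance need not be agreeable. We can find a feasible sequence*

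1. *with at most $1+\varepsilon$ times the minimum number of late jobs, in $n^{O(1/\varepsilon)}$ time;*
2. *with at least $1-\varepsilon$ times the maximum weight of the on time jobs, in $n^{O(1/\varepsilon)}$ time;*
3. *with at most $1+\varepsilon$ times the minimum weight of the late jobs, in $n^{O(\log(n/\varepsilon)/\varepsilon)}$ time.*

**Proof.** In each part, let $E$ be an optimal set of on time jobs, and let OPT be the optimum value.

(1) Use unit weights, $c=1$, and $\kappa=\lceil1/\varepsilon\rceil$. By Lemmas 5.1 and 5.2(a), at most $(1+1/\kappa)|N\setminus E|$ jobs are late.

(2) Remove the jobs that are not on time when scheduled alone. By monotonicity they are never on time. We may assume that some job remains, and then the largest remaining weight satisfies $w_{\max}\le\mathrm{OPT}$.

Put $\mu=\varepsilon w_{\max}/(2n)$ and $w'_j=\lfloor w_j/\mu\rfloor$. The new weights sum to at most $2n^2/\varepsilon$. Run the rounded algorithm with these weights, $c=1$, and $\kappa=\lceil2/\varepsilon\rceil$. By Lemmas 5.1 and 5.2(b), the original weight of the result is at least
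$$(1-\varepsilon/2)\,\mu\,w'(E)\ \ge\ (1-\varepsilon/2)(\mathrm{OPT}-n\mu)\ \ge\ (1-\varepsilon)\,\mathrm{OPT}.$$

(3) If no job need be late, then part (1) finds an optimal sequence. Otherwise, let $w^*$ be the largest weight in $N\setminus E$, so that $w^*\le\mathrm{OPT}\le nw^*$. We try all $n$ possibilities for $w^*$ and keep the best result.

Put $\eta=\varepsilon/3$, $\mu=\eta w^*/n$, and
$$w'_j=\lceil\min\{w_j,\,3nw^*\}/\mu\rceil .$$
These are positive integers of size $O(n^2/\varepsilon)$. Grouping the jobs by $\lfloor\log_2w'_j\rfloor$ gives $c=O(\log(n/\varepsilon))$ classes. Take $\kappa=\lceil2/\eta\rceil$. Weights within a class differ by a factor of at most 2, so Lemma 5.2(a) gives a relief set with $w'(D)\le\eta\,w'(N\setminus E)$.

By Lemma 5.1, the set $Z$ of late jobs returned by the algorithm satisfies
$$\mu\,w'(Z)\le(1+\eta)\,\mu\,w'(N\setminus E)\le(1+\eta)(\mathrm{OPT}+\eta w^*)\le(1+\varepsilon)\,\mathrm{OPT}.$$
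The right-hand side is at most $2nw^*$, so $Z$ contains no job of weight above $3nw^*$. Hence $w(Z)\le\mu\,w'(Z)\le(1+\varepsilon)\,\mathrm{OPT}$. ∎

By Theorem 4.2, the exponents in parts (1) and (2) cannot be improved to $o(1/\varepsilon)$ under ETH. Part (3) is only quasi-polynomial.

## 6 Concluding remarks

Agreeability is not needed for the pseudo-polynomial solvability of the problem with normal processing times. It is enough that a job that has expired remains expired, which condition (2) guarantees. The possible sets of expired jobs then form a small network, which takes over the role of the EDD-order. When all success probabilities are at least 1/2, the same network supports approximation schemes that keep every probability guarantee intact.

Three questions remain. The first is whether the weight of the late jobs admits a polynomial time approximation scheme. The second is whether the $O(n^2P)$ bound for agreeable instances can be attained for all unweighted instances with $y_j\ge1/2$. The third concerns a fixed number of parallel machines. There the jobs may expire in a different order on each machine, and a single path through the network need not suit all machines at once.
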